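\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\set}[1]{\{#1\}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\F}{\mathbb{F}}

\title{Strong Uniquely Solvable Puzzles Beyond the Triangle Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{SUSPs Beyond the Triangle Construction}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
In the Cohn-Umans framework, large strong uniquely solvable puzzles
(SUSPs) give upper bounds on the matrix multiplication exponent
$\omega$.  Anderson and Le obtained $\omega \le 2.505$ from
simplifiable SUSPs.  The best previous SUSPs come from the 2005
triangle construction of Cohn, Kleinberg, Szegedy, and Umans, which
has capacity $2^{2/3}$ and gives $\omega \le 2.4785$.  We extend the
main theorem of Anderson and Le to a larger class of puzzles, still
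verifiable in polynomial time, and replace puzzle size by an entropy.
We then build puzzles in this class from asymmetric error-correcting
codes.  They show that the SUSP capacity exceeds $2^{0.668}$, so the
triangle construction is not optimal, and that there are simplifiable
SUSPs, of large width, that give $\omega < 2.4768$.  This improves the
bound obtainable from SUSPs, but not the best bound known on $\omega$.
Indeed, we also show that the capacity is at most $(3/2)^{4/3}$, so
the standard bound from SUSPs always exceeds $2.309$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The exponent $\omega$ is the infimum of the numbers $\tau$ such that
two $n$-by-$n$ complex matrices can be multiplied with $O(n^\tau)$
arithmetic operations.  Strassen showed that $\omega < 2.81$
\cite{str69}, and Coppersmith and Winograd that $\omega < 2.376$
\cite{cw90}.  Refinements of their method brought the bound below
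$2.3712$ \cite{dup26}, and a recent preprint proves $\omega \le 9/4$
by different means \cite{oai26}.

This article concerns the group-theoretic framework of Cohn and Umans
\cite{cu03}, and the extremal problem that Cohn, Kleinberg, Szegedy,
and Umans drew from it \cite{cksu05}.  An \emph{$(s,k)$-puzzle} is a
set of $s$ words in $\set{1,2,3}^k$.  It is a \emph{strong uniquely
solvable puzzle (SUSP)} if, roughly, its words can be put back
together in only one way after each is cut into its three symbol
classes.  The \emph{SUSP capacity} $C$ is the exponential growth rate
of the largest SUSP of width $k$, and each lower bound on $C$ gives an
upper bound on $\omega$.  The triangle construction of \cite{cksu05}
shows that $C \ge 2^{2/3}$.  Its authors proved it optimal among
puzzles with only two symbols in each column, and reported that they
could not do better with three.

Anderson, Ji, and Xu looked for better SUSPs by computer \cite{ajx23}.
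Anderson and Le \cite{al23} then introduced \emph{simplifiable} SUSPs,
which can be recognized in polynomial time.  Their main theorem says
that a simplifiable $(s,k)$-SUSP gives $C \ge s^{1/k}$, and hence
\begin{equation}
  \label{eq:al}
  \omega \le \min_{m \in \mathbb{N}_{\ge 3}}
  \frac{3k \log m - 3\log s}{k \log (m-1)}.
\end{equation}
Their best puzzle has $s = 23$ and $k = 7$, and gives $\omega \le
2.505$.

Three issues remain after that work: (i) the theorem gives nothing for
a puzzle that is not already an SUSP, (ii) the puzzles found fall
short of the triangle construction, and to our knowledge it has been
open since 2005 whether $C > 2^{2/3}$, and (iii) although SUSPs are
known not to reach $\omega = 2$, both \cite{ajx23} and \cite{al23}
note the lack of a numerical limit.

\subsection{Our Contributions}

We address all three issues.  We first define \emph{degenerable}
puzzles, in which the correct ways of assembling a word are singled
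out by an additive weight on the pieces.  Such a puzzle may have
repeated pieces, and so need not be an SUSP.  For a probability
distribution $\mu$ on the words of a puzzle, let $h(\mu)$ be the sum
of the entropies of the three pieces of a word drawn from $\mu$.

\begin{theorem}
  \label{thm:entropy}
  Whether an $(s,k)$-puzzle is degenerable can be decided in time
  $\mathrm{poly}(s,k)$, and every simplifiable SUSP is degenerable.
  If $P$ is a degenerable puzzle of width $k$ and $\mu$ is a
  distribution on $P$, then $C \ge 2^{h(\mu)/(3k)}$ and
  \[
    \omega \le \min_{m \in \mathbb{N}_{\ge 3}}
    \frac{3k \log m - h(\mu)}{k \log (m-1)}.
  \]
\end{theorem}

The uniform distribution on an SUSP has $h(\mu) = 3 \log s$, so
Theorem~\ref{thm:entropy} contains \eqref{eq:al}.  Its proof combines
known tools.  Our main result comes from applying it to a new family
of puzzles.

\begin{theorem}
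  \label{thm:main}
  The SUSP capacity satisfies $C > 2^{0.668} > 2^{2/3}$.  More
  precisely, for some $k$ there is a local, and hence simplifiable,
  $(s,k)$-SUSP with $s > 2^{0.668k}$.  For this puzzle \eqref{eq:al}
  gives $\omega < 2.4768$.
\end{theorem}

The numerical gain is small.  Its significance is that columns with
three symbols make SUSPs larger by an exponential factor.  The proof
uses no computer search.  It is asymptotic, and does not exhibit a
puzzle of small width.

Theorem~\ref{thm:main} does not improve the best known bound on
$\omega$.  Our last result shows that no SUSP can do so through the
bounds of \cite{cksu05}.

\begin{theorem}
  \label{thm:upper}
  The SUSP capacity satisfies $C \le (3/2)^{4/3}$.  Consequently, the
  upper bounds on $\omega$ given by \eqref{eq:al},
  Theorem~\ref{thm:entropy}, and Lemma~\ref{lem:omega} are always
  greater than $2.309$.
\end{theorem}

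\begin{table}[t]
  \centering
  \begin{tabular}{l@{\qquad}l@{\qquad}l}
    \toprule
    Source & Capacity & Resulting exponent \\
    \midrule
    Simplifiable $(23,7)$-SUSP \cite{al23} & $C > 1.565$ & $2.505$ \\
    Triangle construction \cite{cksu05} & $C > 1.5874$ & $2.4785$ \\
    Theorem~\ref{thm:main} & $C > \mathbf{1.5888}$ & $\mathbf{2.4768}$ \\
    \midrule
    Theorem~\ref{thm:upper} & $C < 1.7171$ & always above $2.309$ \\
    \bottomrule
  \end{tabular}
  \medskip
  \caption{Bounds on the SUSP capacity and the upper bounds on
    $\omega$ that they yield.}
\end{table}

\subsection{Related Work}

Degenerability is Strassen's combinatorial degeneration \cite{str87},
specialized to puzzles.  Degenerations have been turned into genuine
extremal configurations, by taking powers, for tricolored sum-free
sets \cite[Lemma 3.4]{bcc17} and for Shannon capacities of hypergraphs
\cite{cftz22}.  Theorem~\ref{thm:entropy} joins that argument to
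Strassen's theorem on tight sets \cite{str91}, which rests on the
hashing method of \cite{cw90}.

Our construction also borrows several ingredients.  The constraint
that three indices have a fixed sum, and the quadratic weight that
enforces it, are from \cite{str87}; the same constraint defines the
triangle construction.  We use it to tell one piece an index held by
the other two.  A step of a similar kind occurs in \cite{oai26},
though we use no result from there.  Our indices are hash values that
are decoded with side information, as in Slepian-Wolf coding
\cite{sw73}.  The two small codes we need are classical
\cite{kf59,dp81}.  What appears to be new is the use of such codes to
control the columns in which all three pieces overlap.

Blasiak et al.~\cite{bcc17}, using a reduction of Alon, Shpilka, and
Umans \cite{asu13}, showed that $C < 3/2^{2/3}$.
Theorem~\ref{thm:upper} is a quantitative form of their argument,
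carried out in powers of the group $\F_2^2$.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and states the results we
quote.  Section~\ref{sec:degen} defines degenerable puzzles and
compares them with simplifiable SUSPs.  Section~\ref{sec:families}
completes the proof of Theorem~\ref{thm:entropy}.
Section~\ref{sec:bounds} gives the construction and proves
Theorems~\ref{thm:main} and~\ref{thm:upper}.
Section~\ref{sec:conclusion} lists open problems, and
Appendix~\ref{app:codes} describes the two codes.

\section{Preliminaries}
\label{sec:prelim}

We write $[n] = \set{1,\dots,n}$.  Logarithms are to base $2$, and
$\Ent$ is Shannon entropy.  The words of a puzzle $P \subseteq [3]^k$
are its \emph{rows}, and the elements of $[k]$ are its \emph{columns}.
The \emph{$i$-piece} of a row $u$ is $u^{(i)} = \set{c : u_c = i}$,
and $P^{(i)}$ is the set of all $i$-pieces of $P$.  We identify $u$
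with the triple $(u^{(1)},u^{(2)},u^{(3)})$.  The product of puzzles
is formed by concatenating rows.  The map $\sigma$ replaces the
symbols $1,2,3$ by $2,3,1$, respectively.

\begin{definition}[Assembly]
  An \emph{assembly} of $P$ is a triple $(x,y,z) \in P^{(1)} \times
  P^{(2)} \times P^{(3)}$ such that no column belongs to exactly two
  of $x,y,z$.
\end{definition}

Every row is an assembly.  The 3D graph $H_P$ of \cite{ajx23,al23} has
as its edges the triples $(u,v,w) \in P^3$ for which
$(u^{(1)},v^{(2)},w^{(3)})$ is an assembly.  The edges $(u,u,u)$ are
\emph{trivial}.

\begin{definition}[SUSP, Local SUSP \cite{cksu05}]
  A puzzle $P$ is an \emph{SUSP} if, for all permutations
  $\pi_1,\pi_2,\pi_3$ of $P$ that are not all equal, there is a row
  $u$ such that $(\pi_1(u),\pi_2(u),\pi_3(u))$ is not an edge of
  $H_P$.  It is a \emph{local SUSP} if all edges of $H_P$ are trivial.
\end{definition}

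In an SUSP each piece determines its row.  Otherwise, two rows share
an $i$-piece, and we get a contradiction by letting $\pi_i$ exchange
them and taking the other two permutations to be the identity.

\begin{definition}[Simplifiable SUSP \cite{al23}]
  \label{def:simplifiable}
  Let $E \subseteq P^3$.  Suppose that $S \subseteq P$ and distinct
  $i,j \in [3]$ are such that no $e \in E$ has $e_i \in S$ and $e_j
  \notin S$.  The corresponding \emph{simplification} of $E$ deletes
  every $e$ with $e_i \notin S$ and $e_j \in S$.  A puzzle $P$ is a
  \emph{simplifiable SUSP} if some sequence of simplifications reduces
  $H_P$ to its trivial edges.
\end{definition}

Local SUSPs are simplifiable, and simplifiable SUSPs are SUSPs
\cite{al23}.

\subsection{From SUSPs to Matrix Multiplication}

Let $s_{\max}(k)$ be the largest size of an SUSP of width $k$.  The
SUSP capacity is $C = \limsup_{k} s_{\max}(k)^{1/k}$.

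\begin{lemma}[{\cite[Corollary 3.6]{cksu05}}]
  \label{lem:omega}
  For every integer $m \ge 3$,
  \[ \omega \le 3 \cdot \frac{\log m - \log C}{\log (m-1)}. \]
\end{lemma}

\begin{proposition}[{\cite[Proposition 6.3]{cksu05}}]
  \label{prop:local}
  If an $(s,k)$-SUSP exists, then so does a local $(s!,sk)$-SUSP.
\end{proposition}

\subsection{From Tight Sets to Induced Matchings}

Let $I_1,I_2,I_3$ be finite sets and $\Phi \subseteq I_1 \times I_2
\times I_3$.  The set $\Phi$ is \emph{tight} if there are injections
$\psi_i : I_i \to \mathbb{Z}^d$ such that
$\psi_1(a_1)+\psi_2(a_2)+\psi_3(a_3) = 0$ for all $a \in \Phi$.
(Composing with a generic linear map reduces to the usual case $d=1$.)
A subset $M \subseteq \Phi$ with projections $M_1,M_2,M_3$ is an
\emph{induced matching} if distinct elements of $M$ differ in all
three coordinates and $M = \Phi \cap (M_1 \times M_2 \times M_3)$.  We
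regard $\Phi^n$ as a subset of $I_1^n \times I_2^n \times I_3^n$.  For
a distribution $\mu$ on $\Phi$, let $\Ent_i(\mu)$ be the entropy of
its $i$-th marginal, and put $h(\mu) =
\Ent_1(\mu)+\Ent_2(\mu)+\Ent_3(\mu)$.

\begin{lemma}[{Strassen \cite[Lemma 5.1]{str91}}]
  \label{lem:strassen}
  If $\Phi$ is tight and $\mu$ is a distribution on $\Phi$, then
  $\Phi^n$ contains an induced matching of size at least
  $2^{n \min_i \Ent_i(\mu) - o(n)}$.
\end{lemma}

Define the \emph{symmetrization} of $\Phi$ by
\[
  \Phi_\sym = \bigl\{ \bigl((a_1,b_3,c_2),(a_2,b_1,c_3),(a_3,b_2,c_1)\bigr)
  : a,b,c \in \Phi \bigr\}.
\]
If $\Phi$ is tight then so is $\Phi_\sym$, by concatenating the
injections.  When $a,b,c$ are drawn independently from $\mu$, each of
the three marginals has entropy $h(\mu)$.  This gives the form of the
lemma that we use.

\begin{corollary}
  \label{cor:sym}
  If $\Phi$ is tight and $\mu$ is a distribution on $\Phi$, then
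  $(\Phi_\sym)^n$ contains an induced matching of size at least
  $2^{n h(\mu) - o(n)}$.
\end{corollary}

An induced matching in the set of zero-sum triples of an abelian group
is called a \emph{tricolored sum-free set}.  The next result is needed
only for Theorem~\ref{thm:upper}.

\begin{lemma}[{\cite[Theorem A$'$ with $q=2$]{bcc17}}]
  \label{lem:sumfree}
  A tricolored sum-free set in $\F_2^n$ has size at most
  $3 \cdot (3/2^{2/3})^n$.
\end{lemma}

\section{Degeneration and Efficiently-Verifiable Puzzles}
\label{sec:degen}

A simplification discards edges by comparing two indicator functions.
We allow arbitrary real weights on all three pieces, and we let
different rows share pieces.

\subsection{Degenerable Puzzles}

\begin{definition}[Degenerable Puzzle]
  A \emph{test} for a puzzle $P$ is a function
  \[ \tau(x,y,z) = \alpha_1(x)+\alpha_2(y)+\alpha_3(z),
     \qquad \alpha_i : P^{(i)} \to \mathbb{R}, \]
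  that vanishes on every row of $P$.  The puzzle is \emph{degenerable}
  if some test is positive on every assembly that is not a row of $P$.
\end{definition}

\begin{lemma}
  \label{lem:lp}
  Degenerability of an $(s,k)$-puzzle is decidable in time
  $\mathrm{poly}(s,k)$.
\end{lemma}

\begin{proof}
  List the at most $s^3$ assemblies.  After scaling, we are asking for
  at most $3s$ real weights such that $\tau = 0$ on rows and $\tau \ge
  1$ on the other assemblies.  This is a linear program with
  coefficients in $\set{0,1}$. \qed
\end{proof}

In proofs it is easier to apply several tests in turn.

\begin{lemma}
  \label{lem:lex}
  Let $\tau_1,\dots,\tau_q$ be tests for $P$.  Suppose that each
  $\tau_j$ is nonnegative on the assemblies where all earlier tests
  vanish, and that every assembly on which all $q$ tests vanish is a
  row.  Then $P$ is degenerable.
\end{lemma}

\begin{proof}
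  On an assembly that is not a row, some test is nonzero, and the
  first such test is positive.  There are finitely many assemblies, so
  $\sum_j \varepsilon^j \tau_j$ is the required test for small
  $\varepsilon > 0$. \qed
\end{proof}

\subsection{Simplifiable SUSPs Are Degenerable}

\begin{lemma}
  \label{lem:simp}
  Every simplifiable SUSP is degenerable.
\end{lemma}

\begin{proof}
  Pieces determine rows, so assemblies correspond to edges of $H_P$,
  and a function of a row is a function of any one of its pieces.  To
  a simplification given by $S,i,j$, associate the test $\tau(e) =
  \mathbf{1}_S(e_j) - \mathbf{1}_S(e_i)$.  By
  Definition~\ref{def:simplifiable}, it is nonnegative on the current
  edges, and among them it vanishes exactly on those that are kept.
  Only trivial edges are kept to the end, so Lemma~\ref{lem:lex}
  applies. \qed
\end{proof}

The inclusion is strict.  The width-one puzzle $\set{1,2}$ is not an
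SUSP, since both rows have an empty $3$-piece, but the test
$1-|x|-|y|$ shows that it is degenerable.

\section{Degenerable Puzzles Generate Infinite Families of SUSPs}
\label{sec:families}

The powers of a degenerable puzzle need not be SUSPs.  After
symmetrizing, however, they contain large local SUSPs.

\begin{lemma}
  \label{lem:family}
  Let $P$ be a degenerable puzzle of width $k$ and let $\mu$ be a
  distribution on $P$.  There are local SUSPs of width $3kn$ and size
  at least $2^{n h(\mu) - o(n)}$, as $n \to \infty$.
\end{lemma}

\begin{proof}
  Viewed as a set of triples, $P$ is tight: use the indicator vectors
  $\mathbf{1}_x$, $\mathbf{1}_y$, and $\mathbf{1}_z -
  \mathbf{1}_{[k]}$.  Its symmetrization is the puzzle $Q = P \times
  \sigma(P) \times \sigma^2(P)$.  Renaming symbols preserves
  degenerability.  So does taking products, because an assembly of a
  product is a tuple of assemblies and we can add the tests.  Let
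  $\tau$, with weights $\alpha_1,\alpha_2,\alpha_3$, be a test showing
  that $Q$ is degenerable.

  Corollary~\ref{cor:sym} gives an induced matching $M \subseteq Q^n$
  of size at least $2^{n h(\mu)-o(n)}$.  Group the elements of $M$ by
  the number of times they use each row of $Q$.  There are at most
  $(n+1)^{|Q|}$ groups; let $M'$ be a largest one.  For each $i$, the
  sum of $\alpha_i$ over the $n$ components of an $i$-piece takes a
  single value $A_i$ on $M'$.  Since $\tau$ vanishes on rows,
  $A_1+A_2+A_3=0$.

  Let $(u,v,w)$ be an edge of $H_{M'}$ and put $e =
  (u^{(1)},v^{(2)},w^{(3)})$.  The $n$ components of $e$ are
  assemblies of $Q$.  Their $\tau$-values are nonnegative and sum to
  $A_1+A_2+A_3 = 0$, so each component is a row of $Q$.  Thus $e \in
  Q^n$, and $e \in M$ because $M$ is induced.  As $e$ shares a
  coordinate with each of $u,v,w \in M$, all four are equal.  Hence
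  $M'$ is a local SUSP. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:entropy}]
  The first two claims are Lemmas~\ref{lem:lp} and~\ref{lem:simp}.
  Lemma~\ref{lem:family} gives $C \ge 2^{h(\mu)/(3k)}$, and
  Lemma~\ref{lem:omega} turns this into the bound on $\omega$. \qed
\end{proof}

For example, the uniform distribution on the width-one puzzle
$\set{1,2}$ has $h(\mu) = 2$, which already recovers $C \ge 2^{2/3}$.
To go further we need a degenerable puzzle with $h(\mu) > 2k$.

\section{New Bounds on the SUSP Capacity}
\label{sec:bounds}

We first describe the idea.  A uniformly random two-symbol column
carries one bit.  Two pieces see that bit, so it adds $2$ to $h(\mu)$.
We gain by writing a \emph{label} in columns over $\set{1,3}$ and
arranging that the $2$-piece determines it too, so that its bits count
three times.

The rest of a row is cut into blocks, each with at most one symbol
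$2$.  The label names some columns in which no $2$ may occur.  A
$2$-piece that violates the label can cause at most one triple overlap
per block.  Such an overlap is a single asymmetric error between the
$1$-piece and the $3$-piece, and a code detects it.  In the remaining
blocks the $3$-piece needs to know where the $2$ is.  We tell it, at
negligible cost, by linking three rotated copies of the construction.

\subsection{Blocks}

For $d,d' \in \set{1,3}^q$, let $\nu(d,d')$ be the number of columns
$c$ with $d_c = 1$ and $d'_c = 3$.  Call $D \subseteq \set{1,3}^q$ a
\emph{code} if
\begin{equation}
  \label{eq:code}
  \max\set{\nu(d,d'),\nu(d',d)} \ge 2
  \quad\text{for all distinct } d,d' \in D.
\end{equation}
This is the usual condition for correcting one asymmetric error.
There is a code $D_6$ of length $6$ with $12$ words, and a code $D_8$
of length $8$ with $36$ words; see Appendix~\ref{app:codes}.

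We also use the width-two puzzle $T = \set{21,23,12}$.  Let $\varphi =
(1+\sqrt5)/2$, and give these three rows the probabilities
$\varphi^{-3},\varphi^{-2},\varphi^{-2}$, which sum to $1$.  As
$\varphi^{-3}+\varphi^{-2} = \varphi^{-1}$, the marginal probabilities
of their pieces are, in the same order,
\[
  (\varphi^{-3},\varphi^{-1},\varphi^{-1}), \qquad
  (\varphi^{-2},\varphi^{-1},\varphi^{-2}), \qquad
  (\varphi^{-2},\varphi^{-2},\varphi^{-1}).
\]
Each triple has product $\varphi^{-5}$, so this distribution has $h =
5\log\varphi$.

A \emph{block} is a word of length $8$ in one of the following seven
\emph{classes}.  A star is a \emph{free} column, which may hold $1$ or
$3$.
\begin{center}
  \begin{tabular}{c@{\qquad}l@{\qquad}c@{\qquad}c}
    \toprule
    Class $i$ & Words & Column of the $2$ & $g_i$ \\
    \midrule
    1 & $2{*}{*}{*}{*}{*}{*}{*}$ & 1 & $128$ \\
    2 & $12{*}{*}{*}{*}{*}{*}$ & 2 & $64$ \\
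    3 & $112{*}{*}{*}{*}{*}$ & 3 & $32$ \\
    4 & $1112{*}{*}{*}{*}$ & 4 & $16$ \\
    5 & $1111\,T\,{*}{*}$ & 5 or 6 & $4\varphi^{5/2}$ \\
    6 & $D_6\,T$ & 7 or 8 & $12\varphi^{5/2}$ \\
    7 & $D_8$ & none & $36$ \\
    \bottomrule
  \end{tabular}
\end{center}
Let $\mu_i$ be the distribution on class $i$ that chooses free columns
and codewords uniformly and the word of $T$ as above, all
independently.  Since $h$ is additive over independent parts,
\begin{equation}
  \label{eq:gi}
  h(\mu_i) = 2 \log g_i \qquad (i \in [7]).
\end{equation}

\subsection{The Construction}

Fix positive numbers $p_1,\dots,p_7$ with sum $1$.  For large $N$,
choose integers $n_i = p_i N + O(1)$ with sum $N$.

A \emph{pattern} is an ordered partition $(S_1,\dots,S_7)$ of $[N]$
with $|S_i| = n_i$.  Its \emph{label} is the pair $(S_6,S_7)$.  Let
$\Lambda$ be the set of labels, and fix an injective encoding of
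$\Lambda$ by words in $\set{1,3}^\ell$, where $\ell = \lceil \log
|\Lambda| \rceil$.  For $t \in [4]$, put $U_t = S_t \cup \dots \cup
S_5$.  This set is determined by the label and $S_1,\dots,S_{t-1}$.
Given $U_t$, the number of choices for $S_t$ is
\[
  B_t = \binom{n_t+\dots+n_5}{n_t}.
\]
Let $L_t = \lfloor B_t/(2N) \rfloor$.  It is positive for large $N$,
because $B_t$ grows exponentially.

\begin{lemma}
  \label{lem:hash}
  For each $t \in [4]$ there is a map $f_t : 2^{[N]} \to
  \set{0,\dots,L_t-1}$ with the following property.  For every $U
  \subseteq [N]$ of size $n_t+\dots+n_5$, the map $f_t$ takes all
  $L_t$ values on the $n_t$-element subsets of $U$.
\end{lemma}

\begin{proof}
  Choose $f_t$ uniformly at random.  A given value is missed for a
  given $U$ with probability $(1-1/L_t)^{B_t} \le e^{-2N}$.  There are
  at most $4^N$ pairs of a set and a value, and $4 < e^2$. \qed
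\end{proof}

For every such $U$ and every value $j$, fix one $n_t$-element subset
$F_t(U,j) \subseteq U$ with $f_t(F_t(U,j)) = j$.  The \emph{indices}
of a pattern are $j_t = f_t(S_t)$, for $t \in [4]$.  The pattern is
\emph{admissible} if
\begin{equation}
  \label{eq:admissible}
  S_t = F_t(U_t,j_t) \qquad (t \in [4]).
\end{equation}
Applying \eqref{eq:admissible} for $t = 1,2,3,4$ in turn shows that
each choice of a label and four indices belongs to exactly one
admissible pattern.

A \emph{segment} is a word of length $\ell+8N$ formed from an
admissible pattern.  It consists of the encoded label followed by $N$
blocks, where block $b$ has class $i$ if $b \in S_i$.  We write
$S_i(u)$, $U_t(u)$, and $j_t(u)$ for the data of a segment $u$.

\begin{definition}
  The puzzle $P_N$ has width $3(\ell+8N)$.  Its rows are the
  concatenations $u_0\,\sigma(u_1)\,\sigma^2(u_2)$, where
  $u_0,u_1,u_2$ are segments such that
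  \begin{equation}
    \label{eq:triangle}
    j_t(u_0)+j_t(u_1)+j_t(u_2) = L_t-1 \qquad (t \in [4]).
  \end{equation}
\end{definition}

The $i$-piece of such a row is made up of the $(i-r)$-piece of $u_r$
for $r=0,1,2$, with symbols read modulo $3$.  So it contains the
$1$-piece of one segment, the $2$-piece of another, and the $3$-piece
of the third.  We say that it is \emph{blind} at the position $r$ of
that third segment.  At each position exactly one of the three pieces
is blind.

\begin{lemma}
  \label{lem:determine}
  Each piece of a row of $P_N$ determines the patterns of all three
  segments of that row.
\end{lemma}

\begin{proof}
  The $2$-piece of a segment determines the class of each block, by
  the third column of the table.  The $1$-piece determines the label.
  It then determines the class of each block outside $S_6 \cup S_7$:
  this is the first of the columns $1,\dots,4$ that the piece omits,
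  or $5$ if it omits none.  Thus a piece of a row determines the
  patterns at the two positions where it is not blind.  At the
  remaining position, the $3$-piece of the segment gives the label,
  and \eqref{eq:triangle} gives the indices.  These determine an
  admissible pattern. \qed
\end{proof}

\subsection{Verifying the Construction}

\begin{lemma}
  \label{lem:PN}
  The puzzle $P_N$ is degenerable.
\end{lemma}

\begin{proof}
  We give eight tests that satisfy Lemma~\ref{lem:lex}.  By
  Lemma~\ref{lem:determine}, the weight of a piece is allowed to
  depend on the three patterns of a row that it comes from.

  Fix an assembly, and three rows that supply its pieces.  At a
  position $r \in \set{0,1,2}$, undo the shift $\sigma^r$.  The
  assembly then restricts to a triple
  \[ x = u^{(1)}, \qquad y = v^{(2)}, \qquad z = w^{(3)}, \]
  where $u,v,w$ are the segments of the three rows at position $r$, in
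  a suitable order.  Here $w$ belongs to the row whose piece is blind
  at $r$.  No column lies in exactly two of $x,y,z$.  In particular,
  $x \cap z \subseteq y$, and a column missed by one of the three sets
  lies in at most one of the others.

  Each argument below holds at all three positions.  The tests in
  Steps 1, 2, 5, and 6 are written for one position and are to be
  summed over the three.  In each step we assume that all earlier
  tests vanish on the assembly.

  \smallskip
  \emph{Step 1: $u$ and $w$ have the same label.}  Let $A$ be the set
  of label columns, and use the test $\ell - |x \cap A| - |z \cap A|$.
  Since $y$ misses $A$, the sets $x$ and $z$ are disjoint there, so
  the test is nonnegative.  If it vanishes, then $u$ and $w$ agree on
  $A$.

  \smallskip
  \emph{Step 2: $y$ misses the code columns.}  Let $K(u)$ be the set
  of columns of $u$ that hold codewords, namely columns $1$--$6$ of
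  the blocks in $S_6(u)$ and all columns of the blocks in $S_7(u)$.
  Use the test
  \[ 6n_6+8n_7 - |x \cap K(u)| - |z \cap K(w)|. \]
  It vanishes on rows.  By Step 1, $K(u) = K(w)$; call this set $K$.
  A block in which $u$ has the codeword $d$ and $w$ has the codeword
  $d'$ contributes $\nu(d',d) - \nu(d,d')$ to the test.  The columns
  counted by $\nu(d,d')$ lie in $x \cap z$, and hence in $y$.  Every
  block of $v$, whatever its class, contains at most one $2$, so
  $\nu(d,d') \le 1$.  If $d \ne d'$, then \eqref{eq:code} forces
  $\nu(d',d) \ge 2$, and the contribution is positive.  If $d = d'$,
  it is zero.

  So the test is nonnegative, and if it vanishes, then $u$ and $w$
  agree on $K$.  In that case each column of $K$ lies in exactly one
  of $x$ and $z$, and therefore
  \begin{equation}
    \label{eq:yK}
    y \cap K = \emptyset.
  \end{equation}

  \smallskip
  \emph{Step 3: $u,v,w$ have the same $S_1,\dots,S_4$.}  We use one
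  test for each $t = 1,\dots,4$, in order.  Assume inductively that
  $S_i(u) = S_i(v) = S_i(w)$ for all $i<t$, at all three positions.
  With Step 1, this gives $U_t(u) = U_t(w)$; call this set $U$.

  Let $b \in S_t(v)$, so that $y$ contains column $t$ of block $b$.
  By \eqref{eq:yK}, $b \notin S_6(u) \cup S_7(u)$.  By induction, $b
  \notin S_i(u)$ for $i<t$.  Hence $b \in U$.  A block with class in
  $\set{t,\dots,5}$ has a $2$ in column $t$ if its class is $t$, and a
  $1$ there otherwise.  So $z$ misses this column.  As $y$ contains
  it, $x$ misses it too, which means that $b \in S_t(u)$.  Both
  $S_t(v)$ and $S_t(u)$ have size $n_t$, so they are equal.

  Thus, at position $r$, the two pieces that are not blind have the
  same $t$-th index, which we call $J_r$.  To define the test, expand
  the polynomial
  \[ \bigl(X_0+X_1+X_2-(L_t-1)\bigr)^2. \]
  Each monomial omits some variable $X_r$.  Choose one such $r$, and
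  assign the monomial to the piece that is blind at $r$.  That piece
  evaluates it at the $t$-th indices of its own row.  By
  \eqref{eq:triangle}, the resulting sum vanishes on rows.  No piece
  uses the index at its blind position, so on our assembly the test
  equals $(J_0+J_1+J_2-(L_t-1))^2$, which is nonnegative.

  Suppose that it vanishes.  The row whose piece is blind at $r$ has
  $t$-th index $J_{r'}$ at both positions $r' \ne r$, and it satisfies
  \eqref{eq:triangle}.  Its $t$-th index at $r$ is therefore $J_r$.
  In other words $j_t(w) = j_t(u)$, and \eqref{eq:admissible} gives
  $S_t(w) = F_t(U,J_r) = S_t(u)$.  This completes the induction.

  \smallskip
  \emph{Step 4: $u,v,w$ have the same pattern.}  No test is needed
  here.  The patterns of $u$ and $w$ agree by Steps 1 and 3.  A block
  in $S_5(v)$ has its $2$ in column $5$ or $6$.  By \eqref{eq:yK} it
  is not in $S_6(u) \cup S_7(u)$, so by Step 3 it is in $S_5(u)$.
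  Comparing sizes gives $S_5(v) = S_5(u)$.  A block in $S_6(v)$ is
  then in $S_6(u) \cup S_7(u)$.  It contains a $2$, so \eqref{eq:yK}
  excludes $S_7(u)$.  Hence $S_6(v) = S_6(u)$, and so also $S_7(v) =
  S_7(u)$.

  \smallskip
  \emph{Step 5: no column lies in all of $x,y,z$.}  Let $W(u)$ consist
  of the first column of each of the $n_5+n_6$ copies of $T$ in $u$.
  Use the test
  \[ n_5+n_6 - |x \cap W(u)| - |y \cap W(v)|. \]
  No word of $T$ starts with $3$.  Hence the test vanishes on rows.
  For the same reason $z$ misses $W(u) = W(v) = W(w)$, so the test is
  nonnegative.  Suppose that it vanishes, and consider one copy of
  $T$.  Its first column lies in exactly one of $x$ and $y$, which
  leaves two cases.
  \begin{enumerate}
    \item[(a)] It lies in $y$.  Then $v$ reads $21$ or $23$ there, so
      $y$ misses the second column.
    \item[(b)] It lies in $x$ and not in $y$.  Then $u$ and $v$ both
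      read $12$ there, so the second column lies in $y$ and not in
      $x$.
  \end{enumerate}
  In neither case does a column of this copy lie in all three sets.
  The label, code, and free columns are missed by $y$.  Every
  remaining column holds the same fixed symbol in $u$, $v$, and $w$.
  It follows that $x,y,z$ are pairwise disjoint.

  \smallskip
  \emph{Step 6: the assembly is a row.}  The last test is $\ell+8N -
  |x|-|y|-|z|$, which is nonnegative by Step 5.  If it vanishes, then
  $(x,y,z)$ is a word.  This word agrees with $u$ on the label, code,
  and fixed columns, and has $1$ or $3$ in each free column.  On a
  copy of $T$ it reads $21$ or $23$ in case (a), and $12$ in case (b).
  It is therefore a segment with the common pattern of $u,v,w$.  The
  three segments obtained in this way have the same patterns as each
  of the supplying rows, so they satisfy \eqref{eq:triangle}.  Hence
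  the assembly is a row of $P_N$. \qed
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[of Theorem~\ref{thm:main}]
  We define a distribution $\mu$ on $P_N$ by independent choices.
  Choose the three labels uniformly.  For each $t \in [4]$, choose the
  three $t$-th indices uniformly among the $\binom{L_t+1}{2}$
  solutions of \eqref{eq:triangle}.  This fixes three admissible
  patterns.  Then draw each block of class $i$ from $\mu_i$.

  By Lemma~\ref{lem:determine}, each piece of the row determines the
  labels and indices.  Conditioned on these, the piece amounts to
  independent pieces of blocks: for each class $i$ and each of the
  three symbols, there are $n_i$ of them.  By the chain rule and
  \eqref{eq:gi}, each piece has entropy
  \[
    \frac{h(\mu)}{3} = 3\log|\Lambda|
      + \sum_{t=1}^4 \log\binom{L_t+1}{2}
      + 2\sum_{i=1}^7 n_i \log g_i.
  \]
  Let $\eta = \Ent(p_1+\dots+p_5,\,p_6,\,p_7)$.  Then $\log|\Lambda|$
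  and $\ell$ are both $\eta N + o(N)$.  Moreover,
  $\log\binom{L_t+1}{2} = 2\log B_t - O(\log N)$, and
  \[
    |\Lambda|\, B_1B_2B_3B_4 = \binom{N}{n_1,\dots,n_7}
    = 2^{N \Ent(p_1,\dots,p_7)+o(N)}.
  \]
  Writing $k_N = 3(\ell+8N)$ for the width of $P_N$, we obtain
  \begin{equation}
    \label{eq:rate}
    \lim_{N\to\infty} \frac{h(\mu)}{3k_N}
    = \frac{\eta + 2\sum_i p_i \log(g_i/p_i)}{3(8+\eta)}.
  \end{equation}

  Now put $g = g_1+\dots+g_5 = 240+4\varphi^{5/2}$ and $R =
  g^2+g_6^2+g_7^2$, and take
  \[
    p_i = g g_i/R \quad (i \le 5), \qquad
    p_6 = g_6^2/R, \qquad p_7 = g_7^2/R.
  \]
  Then $(g_i/p_i)^2$ equals $R/(p_1+\dots+p_5)$ for $i \le 5$, and
  $R/p_i$ for $i = 6,7$.  Hence $2\sum_i p_i\log(g_i/p_i) = \log R +
  \eta$, and the limit \eqref{eq:rate} equals
  \[
    \frac23 + \frac{\log(R/2^{16})}{3(8+\eta)}.
  \]
  From $\varphi^5 = 11.090169\ldots$ and $\varphi^{5/2} =
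  3.330190\ldots$ we find
  \[
    R > 64171.4 + 1596.9 + 1296 > 67064 > 65536 = 2^{16},
  \]
  and $\log(R/2^{16}) > 0.03325$.  Also,
  \[
    \eta = \Ent(0.95686\ldots,\,0.02381\ldots,\,0.01932\ldots) < 0.3.
  \]
  The limit is therefore greater than $2/3 + 0.03325/24.9 > 0.668$.

  Fix $N$ with $h(\mu)/(3k_N) > 0.668$.  By Lemmas~\ref{lem:PN}
  and~\ref{lem:family}, $C > 2^{0.668}$, and there are local
  $(s,k)$-SUSPs with $s > 2^{0.668k}$.  With $m=6$, \eqref{eq:al}
  gives $\omega \le 3(\log 6 - 0.668)/\log 5 < 2.4768$. \qed
\end{proof}

\subsection{The Upper Bound}

\begin{proof}[of Theorem~\ref{thm:upper}]
  Let $P$ be a local $(s,k)$-SUSP with its rows numbered, and let $V =
  \F_2^2$.  Let $I_i$ be the set of vectors in $V^k$ whose set of zero
  coordinates is an $i$-piece of $P$.  Put
  \[ \Phi = \set{(a,b,c) \in I_1 \times I_2 \times I_3 : a+b+c=0}. \]
  Three elements with sum zero cannot include exactly two zeros.  So
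  the zero sets of a triple in $\Phi$ form an assembly, which is a row
  $(x,y,z)$ because $P$ is local.  For vectors with these zero sets,
  $a+b+c=0$ says that $b=c$ on $x$, $a=c$ on $y$, and $a=b$ on $z$.

  The set $\Phi$ is tight.  To see this, identify $V$ as a set with
  $\set{0,1,2,3}$, and write $a|_y$ for the integer vector that agrees
  with $a$ on $y$ and is zero elsewhere.  Each vector in $I_i$
  determines a row $(x,y,z)$ and its number $\rho$.  The maps
  \[
    a \mapsto (\rho,\ a|_z - a|_y), \quad
    b \mapsto (\rho,\ b|_x - b|_z), \quad
    c \mapsto (-2\rho,\ c|_y - c|_x)
  \]
  are injective and sum to zero on $\Phi$.

  Let $\mu$ choose a uniform row, and then a uniform triple of $\Phi$
  with those zero sets.  Given the row, $a$ is uniform on $3^{k-|x|}$
  vectors, and similarly for $b$ and $c$.  Thus $h(\mu) = 3\log s +
  2k\log 3$.  The set $(\Phi_\sym)^n$ consists of all zero-sum triples
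  in the product of its three ground sets.  An induced matching in it
  is therefore a tricolored sum-free set in $V^{3kn} = \F_2^{6kn}$.
  Comparing Corollary~\ref{cor:sym} with Lemma~\ref{lem:sumfree} as $n
  \to \infty$ gives
  \[ 3\log s + 2k\log 3 \le 6k(\log 3 - 2/3), \]
  that is, $s \le (3/2)^{4k/3}$.

  For a general $(s,k)$-SUSP, Proposition~\ref{prop:local} now gives
  $s/e \le (s!)^{1/s} \le (3/2)^{4k/3}$.  Hence $C \le C_0$, where
  $C_0 = (3/2)^{4/3}$.  Each of the bounds on $\omega$ in the
  statement is therefore at least $\min_{m \ge 3}
  3\log(m/C_0)/\log(m-1)$.  For $3 \le m \le 10$, the smallest value
  is $2.3092\ldots$, at $m=4$.  For $m \ge 11$, the value is at least
  $3(1-\log C_0/\log 11) > 2.32$. \qed
\end{proof}

\section{Conclusions}
\label{sec:conclusion}

Degenerable puzzles keep the polynomial-time verification of
simplifiable SUSPs, and they are credited with the entropy of their
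pieces even when they are not SUSPs themselves.  With their help we
showed that the triangle construction is not optimal.  The SUSP
capacity lies between $1.5888$ and $1.7171$.

The exact value of $C$ remains open, and we have no reason to think
that our seven block classes are the best choice.  It would also be
interesting to know the least width $k$ at which a degenerable puzzle
has $h(\mu) > 2k$.  This question may suit computer search, because
degenerability is a linear program and $h$ is concave in $\mu$.
Finally, we do not know whether every $(s,k)$-SUSP, simplifiable or
not, satisfies $s \le C^k$.

\appendix

\section{The Two Codes}
\label{app:codes}

Neither code is new.  We include both so that \eqref{eq:code} can be
checked directly.

\subsubsection{Length 6.}
Codes with $12$ words go back to \cite{kf59}, and the description by
pairs of columns follows \cite{gsssz15}.  Let
\[
  D_6 = \set{11,33}^3 \cup
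  \set{13\,13\,13,\ \ 13\,31\,31,\ \ 31\,13\,31,\ \ 31\,31\,13}.
\]
Two words of the first set have $11$ against $33$ in some pair, which
gives two differences in the same direction.  Two words of the second
set differ in four columns.  Words from different sets differ in one
column of each pair, so in three columns.  Among any three
differences, two have the same direction.

\subsubsection{Length 8.}
As in \cite{dp81}, start from the Steiner system $S(5,6,12)$.  This is
a family of $6$-element subsets of $[12]$, called hexads, such that
every $5$-element subset lies in exactly one of them.  For $i =
0,\dots,4$, a set of $i$ points lies in $\binom{12-i}{5-i}/(6-i)$
hexads, that is, in $132,66,30,12,4$ of them.  Keep the hexads whose
intersection with $\set{9,10,11,12}$ is one of
\[
  \emptyset \subset \set{9} \subset \set{9,10} \subset \set{9,10,11}
  \subset \set{9,10,11,12}.
\]
By inclusion-exclusion, these five intersections occur $4,8,10,8,4$
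times, so $34$ hexads are kept.

Let $X,X'$ be two of them, named so that $X \setminus [8] \subseteq X'
\setminus [8]$.  Distinct hexads share at most four points, so $X
\setminus X'$ has at least two elements, and all of them lie in $[8]$.
Hence the $34$ sets $X \cap [8]$ are distinct, and of any two, one has
at least two elements outside the other.  Their sizes lie between $2$
and $6$, so this property still holds after adding $\emptyset$ and
$[8]$.  Let $D_8$ consist of the $36$ words in $\set{1,3}^8$ that have
these sets as their $1$-pieces.

\end{document}
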